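# THE LIMITS OF TWO-POINT CERTIFICATES FOR ALTERNATING GRADIENT DESCENT-ASCENT WITH NEGATIVE MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alternating gradient descent-ascent with stepsize $\eta$ and momentum $\beta<0$ is known to converge on $L$-smooth convex-concave problems with a saddle point when $\eta L\le|\beta|\le\frac12$. The proof solves a semidefinite program (SDP) whose inequalities compare two points at a time on the grid formed by the iterates and the saddle point. We determine how far this approach can go as $\beta\to0$, including the leading constants. The SDP is feasible up to $\eta L\sim(4|\beta|)^{2/3}$ and no further. One more step of memory reaches $(4|\beta|)^{1/3}$. Past that value, we construct periodic data satisfying every valid two-point inequality on the grid, so neither longer memory nor sharper inequalities of this kind can give a certificate. Yet the method converges at least up to $\eta L\sim(16|\beta|)^{1/3}$, as we prove with a three-point inequality. A gap also occurs at every parameter pair in the known range. With arbitrary initial momentum, the tail sum of squared gradient differences is $O(1/T)$, while two-point inequalities on the grid imply no uniform decay.

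## 1 Introduction

For the minimax problem
$$\min_x\max_y\ f(x,y),\tag{1}$$
plain gradient descent-ascent can diverge even when $f$ is bilinear. A simple repair is *alternating gradient descent-ascent with negative momentum* (AltGDA-NeMo),
$$\begin{aligned}x_{k+1}&=x_k-\eta\nabla_xf(x_k,y_k)+\beta(x_k-x_{k-1}),\\ y_{k+1}&=y_k+\eta\nabla_yf(x_{k+1},y_k)+\beta(y_k-y_{k-1}),\end{aligned}\tag{2}$$
with $\eta>0$ and $\beta<0$.

For $L$-smooth convex-concave $f$, Shugart et al. (2026) proved convergence at $(\eta,\beta)=(\frac1{5L},-\frac12)$. Anonymous (2026) extended this to the triangle $0<\eta L\le-\beta\le\frac12$. Both proofs obtain a Lyapunov potential from an SDP built on inequalities between pairs of grid points $(x_i,y_j)$.

There are three natural ways to seek a larger region. One can let the solution depend on the parameters more freely, give the potential more memory, or sharpen the inequalities between pairs. We find the limits of all three for small $|\beta|$. Our contributions are as follows.

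- We show that the SDP of Anonymous (2026) has feasibility threshold $\eta L=(1+o(1))(4|\beta|)^{2/3}$ as $\beta\to0$. This settles the reach of every parametric ansatz for that SDP.
- We show that certificates built from arbitrary two-point inequalities on the grid, with arbitrary memory, have threshold $(1+o(1))(4|\beta|)^{1/3}$. Memory two and the standard inequalities already attain it.
- We prove convergence up to $(1-o(1))(16|\beta|)^{1/3}$ using a three-point inequality. Hence there are stepsizes at which the method converges and no two-point certificate exists.
- Throughout the triangle, we exhibit an $O(1/T)$ estimate, valid for arbitrary initial momentum, for which two-point inequalities on the grid yield no uniform decay.

## 2 Related Works

**Negative momentum** Gidel et al. (2019) introduced negative momentum for games. Shugart et al. (2026) plotted numerically the parameters that their SDP certifies. The widest analytical region for general convex-concave objectives that we know of in the literature is the triangle of Anonymous (2026).

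**Interpolation and performance estimation** Performance estimation (Drori & Teboulle, 2014) and Lyapunov search (Taylor et al., 2018) replace a function by finitely many inequalities. For smooth convex functions, inequalities between pairs lose nothing (Taylor et al., 2017). For monotone Lipschitz operators they do not guarantee interpolation (Ryu et al., 2020). Rubbens et al. (2025) strengthen such descriptions by eliminating an auxiliary point, and Lemma 5.2 follows that idea. Krivchenko et al. (2026) propose stronger pairwise constraints for smooth minimax problems. Our question is whether the failure of interpolation can hide the convergence of a standard method, whichever pairwise constraints are used.

**Cycles as obstructions** Goujaud et al. (2023) disprove acceleration of the heavy-ball method using cycles at roots of unity and the squared distance to a polygon. We borrow both devices. Their cycles come from an objective in the class, whereas ours need only agree with such an objective two points at a time.

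## 3 Preliminaries

### 3.1 Notations and problem setting

Let $\mathcal H,\mathcal K$ be real Hilbert spaces. An objective $f:\mathcal H\times\mathcal K\to\mathbb R$ is *admissible* if it is convex-concave and $\nabla f$ is $L$-Lipschitz. Write $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. When running (2), we assume that a saddle point $z_*$ exists and normalize $z_*=0$ and $f(z_*)=0$. The starting points $z_{-1},z_0$ are arbitrary unless stated otherwise. We regard $\mathbb C$ as the Euclidean plane.

For $P=(x,y)$ and $Q=(x',y')$, define
$$D(P,Q)=f(Q)-f(P)-\langle\nabla_xf(P),x'-x\rangle-\langle\nabla_yf(Q),y'-y\rangle .$$
The *grid* consists of the points $(x_i,y_j)$ with $i,j\in\{*,0,1,\dots\}$. The *standard inequalities* between grid points are
$$\begin{aligned}2L\,D(P,Q)&\ge\|\nabla_xf(P)-\nabla_xf(Q)\|^2&&\text{if }y=y',\\ 2L\,D(P,Q)&\ge\|\nabla_yf(P)-\nabla_yf(Q)\|^2&&\text{if }x=x',\\ L^2\|P-Q\|^2&\ge\|\nabla f(P)-\nabla f(Q)\|^2.\end{aligned}\tag{3}$$
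For the corner $R=(x',y)$, we have $D(P,Q)=D(P,R)+D(R,Q)\ge0$. Also,
$$D(P,Q)+D(Q,P)=\langle F(Q)-F(P),Q-P\rangle .$$

### 3.2 Certificates and pseudo-trajectories

**Definition 3.1.** A *certificate of memory $M$* is a potential $\mathcal E_k$ with coefficients independent of $k$. It is a linear combination of inner products, taken separately in $\mathcal H$ and $\mathcal K$, and of function values. It may involve $z_{k-1},\dots,z_{k+M-1}$ and the values and gradients at $(x_i,y_j)$ for $k\le i,j<k+M$. For some $c>0$, the inequalities
$$\mathcal E_k\ge0,\qquad \mathcal E_k-\mathcal E_{k+1}\ge c\|\nabla f(z_k)\|^2\tag{4}$$
must follow from (2) by adding squares and nonnegative multiples of (3) with indices in $\{k,\dots,k+M,*\}$.

The SDP of Anonymous (2026, equation (10), with $\mu=0$) searches for a certificate of memory one whose potential is a positive semidefinite quadratic form. We call it the *one-step SDP*. That work proves it feasible for $0<\eta L\le-\beta\le\frac12$.

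**Definition 3.2.** A *pseudo-trajectory* is a sequence $(z_k)_{k\ge-1}$ together with a formal value and gradient at each grid point. These data vanish at $z_*=0$ and satisfy (2). At any two grid points, they agree with some admissible function, which may depend on the pair.

A pseudo-trajectory satisfies every inequality between two points that is valid for all admissible functions. It therefore satisfies anything deduced from such inequalities on the grid.

## 4 Main Results

**Theorem 4.1.** *Fix $K>0$, and let $|\beta|$ be sufficiently small in terms of $K$.*

1. *If $K<4$ and $\eta L\le(K|\beta|)^{2/3}$, the one-step SDP is feasible.*
2. *If $K>4$ and $\eta L\ge(K|\beta|)^{2/3}$, no certificate of memory one exists.*

**Theorem 4.2.** *Fix $K>4$, and let $|\beta|$ be sufficiently small in terms of $K$. If $\eta L\ge(K|\beta|)^{1/3}$, there is a periodic pseudo-trajectory with $\nabla f(z_k)\ne0$ for all $k$. Its dimension depends only on $K$.*

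**Theorem 4.3.** *Let $f$ be admissible with saddle point $z_*$. Suppose that $0<-\beta\le\frac1{10}$, $0<\eta L\le\frac18$, $\epsilon\in(0,1)$, and*
$$(\eta L)^3\le16(1-\epsilon)|\beta|(1-|\beta|-5\eta L)^2 .$$
*Then $\sum_k\|\nabla f(z_k)\|^2<\infty$. If $z_{-1}=z_0$, then for all $T\ge1$,*
$$\frac1T\sum_{k<T}\|\nabla f(z_k)\|^2\le\frac{2\|z_0-z_*\|^2}{\epsilon|\beta|\eta^2T}.$$
*If the hypothesis holds with $4$ in place of $16$, there is a certificate of memory two.*

Since (4) cannot hold along the periodic data of Theorem 4.2, we obtain the following.

**Corollary 4.4.** *Let $4<K<16$ and $\eta L=(K|\beta|)^{1/3}$, with $|\beta|$ sufficiently small. Then $\nabla f(z_k)\to0$ on every admissible objective with a saddle point. However, no certificate of any memory exists, even if (3) is replaced by all valid two-point inequalities.*

Our last result holds at fixed parameters, including those of Shugart et al. (2026).

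**Theorem 4.5.** *Fix $0<\eta L\le-\beta\le\frac12$, and consider starting points with $\|z_{-1}\|,\|z_0\|\le1$. Put*
$$\mathrm{Var}_T=\sum_{k\ge T}\|\nabla f(z_{k+1})-\nabla f(z_k)\|^2 .$$
*There are $c,C>0$ such that, for all large $T$, every trajectory on an admissible objective with saddle point $0$ has $\mathrm{Var}_T\le C/T$, while some pseudo-trajectory has $\mathrm{Var}_T\ge c$.*

The proofs are in Sections A–D.

## 5 Inequalities Along a Trajectory

Replacing $f$ by $\eta f$, we set $\eta=1$ from now on, so $L$ stands for $\eta L$. Put $b=-\beta$. A certificate remains valid when $L$ decreases, and a counterexample remains valid when $L$ increases.

### 5.1 Two energy relations

Define
$$z_k'=(x_{k+1},y_k),\quad d_k=(u_k,v_k)=z_k-z_{k-1},\quad d'_{k+1}=(u_{k+2},v_{k+1}),\quad a_k=d_{k+1}-d_k .$$
The method uses the gradients $g_k=\nabla_xf(z_k)$ and $h_k=\nabla_yf(z_k')$. Put $p_k=(g_k,-h_k)$. We split its change into a part $\delta_k$ due to each player's own move and a part $e_k$ due to the opponent:
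$$\delta_k=\big(\nabla_xf(z_k')-g_k,\ h_k-\nabla_yf(z_{k+1})\big),\qquad e_k=p_{k+1}-p_k-\delta_k .$$
Superscripts $x,y$ denote the two blocks. By (2),
$$p_k=-(d_{k+1}+bd_k),\qquad\delta_k+e_k=-(a_{k+1}+ba_k).\tag{5}$$
Smoothness gives $\|\delta_k\|\le L\|d_{k+1}\|$, $\|e^x_k\|\le L\|v_{k+1}\|$ and $\|e^y_k\|\le L\|u_{k+2}\|$. Convexity of the squared norm gives, in each block,
$$\|a_{k+1}\|^2\le b\|a_k\|^2+\frac{\|p_{k+1}-p_k\|^2}{1-b}.\tag{6}$$

Set
$$\alpha_k=D(z_k,z_k'),\quad\alpha_k'=D(z_k',z_k),\quad\gamma_k=D(z_{k+1},z_k'),\quad\gamma_k'=D(z_k',z_{k+1}).$$
Then
$$\alpha_k,\alpha_k'\ge\frac{\|\delta^x_k\|^2}{2L},\qquad\gamma_k,\gamma_k'\ge\frac{\|\delta^y_k\|^2}{2L},\qquad\gamma_k+\gamma_k'=\langle\delta_k^y,v_{k+1}\rangle .\tag{7}$$
The corner decomposition of $D$ gives
$$\begin{aligned}m_k&:=\langle F(z_{k+1})-F(z_k),d_{k+1}\rangle\ge\alpha_k+\gamma_k'\ge\|\delta_k\|^2/(2L),\\ m_k'&:=\langle F(z'_{k+1})-F(z'_k),d'_{k+1}\rangle\ge\alpha'_{k+1}+\gamma_k .\end{aligned}\tag{8}$$

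Let $\mathcal Q(w,w^-)=(1-b)\|w\|^2+\frac b2\|w+w^-\|^2$. This form also underlies the bilinear potential of Anonymous (2026, equation (47)). Define
$$\mathcal V_k=\mathcal Q(z_k,z_{k-1})-\langle g_k,x_k\rangle,\qquad\mathcal U_k=\mathcal Q(d_{k+1},d_k)-\pi_k,$$
where $\pi_k=\langle\nabla f(z_k')-\nabla f(z_k),d_{k+1}\rangle$. Note that $|\pi_k|\le L\|d_{k+1}\|^2$.

**Lemma 5.1.** *We have*
$$\mathcal V_k-\mathcal V_{k+1}\ge\tfrac b2\|d_k+d_{k+1}\|^2-\alpha_k-\gamma_k,\tag{9}$$
$$m_k+m_k'=\mathcal U_k-\mathcal U_{k+1}-\tfrac b2\|a_k+a_{k+1}\|^2-\langle\delta_k,a_{k+1}\rangle .\tag{10}$$

*Proof.* Expansion gives the identity
$$\langle w^+-w+b(w-w^-),w+w^+\rangle=\mathcal Q(w^+,w)-\mathcal Q(w,w^-)+\tfrac b2\|w^+-w^-\|^2 .$$
For (9), apply it with $w=z_k$ to the right side of
$$\begin{aligned}&D(z_k,z_*)+2D(z_*,z_k')+D(z_{k+1},z_*)-\alpha_k-\gamma_k\\&\qquad=\langle p_k,z_k+z_{k+1}\rangle+\langle g_{k+1},x_{k+1}\rangle-\langle g_k,x_k\rangle .\end{aligned}$$
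For (10), write
$$\begin{aligned}m_k&=\langle\delta^x_k+e^x_k,u_{k+1}\rangle+\langle e^y_{k-1}+\delta^y_k,v_{k+1}\rangle,\\ m_k'&=\langle e^x_k+\delta^x_{k+1},u_{k+2}\rangle+\langle\delta^y_k+e^y_k,v_{k+1}\rangle,\\ \pi_k&=\langle\delta^x_k,u_{k+1}\rangle-\langle e^y_{k-1},v_{k+1}\rangle ,\end{aligned}$$
where $e^y_{k-1}=\nabla_yf(z_k)-h_k$. Hence
$$m_k+m_k'=\langle\delta_k+e_k,d_{k+1}+d_{k+2}\rangle-\langle\delta_k,a_{k+1}\rangle+\pi_{k+1}-\pi_k .$$
Now use (5) and the identity with $w=d_{k+1}$. □

### 5.2 A three-point inequality

**Lemma 5.2.** *Let $f$ be admissible, let $Q=(x,y)$ and $P_i=(\hat x_i,\hat y_i)$, and let $t_1,t_2\ge0$ sum to one. Then*
$$\sum_it_iD(P_i,Q)\ge\frac1{2L}\Big\|\sum_it_i\nabla_xf(P_i)-\nabla_xf(Q)\Big\|^2-\frac L2\Big\|\sum_it_i\hat y_i-y\Big\|^2 .\tag{11}$$
*The same holds for $\sum_it_iD(Q,P_i)$ with the roles of $x$ and $y$ exchanged.*

*Proof.* Put $\bar y=\sum_it_i\hat y_i$. For any $\xi$, concavity and then convexity give
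$$f(x+\xi,\bar y)\ge\sum_it_i\big[f(P_i)+\langle\nabla_xf(P_i),x+\xi-\hat x_i\rangle\big].$$
Smoothness bounds the left side above by
$$f(Q)+\langle\nabla f(Q),(\xi,\bar y-y)\rangle+\tfrac L2\big(\|\xi\|^2+\|\bar y-y\|^2\big).$$
Optimize over $\xi$. For the last claim, apply (11) to $(y,x)\mapsto-f(x,y)$. □

For fixed weights, (11) is linear in function values and inner products, so it can be added to an SDP.

## 6 Where the Thresholds Come From

This section is informal. By (9), momentum removes about $2b\|d\|^2$ of energy per step, and curvature returns at most $\alpha+\gamma$. The three thresholds correspond to three bounds on the average return.

| Inequalities used | Bound on $\alpha+\gamma$ | Resulting limit on $L$ |
|---|---|---|
| Standard, memory one | $\frac12L^{3/2}\Vert d\Vert^2$ | $(4b)^{2/3}$ |
| Two-point, any memory $\ge2$ | $\frac12L^3\Vert d\Vert^2$ | $(4b)^{1/3}$ |
| With (11), memory two | $\frac18L^3\Vert d\Vert^2$ | $(16b)^{1/3}$ |

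To attain the second bound, the coupling must bend the trajectory at the maximal rate, while each player's loss has maximal curvature in the direction of bending. A single Hessian of norm $L$ cannot do both. We place the iterates on a thin helix, all of whose chords are almost orthogonal to the bending directions at their endpoints. No pair of points then detects the conflict, but three consecutive points do.

## 7 Conclusion

We found the asymptotic reach of the one-step SDP and of all two-point certificates for AltGDA-NeMo, and showed that the method converges beyond both. The obstructions concern arguments that stay on the grid and, like the existing certificates, allow arbitrary momentum in the state. We have not quantified how small $|\beta|$ must be in Theorems 4.1 and 4.2, and we do not claim that the constant $16$ is optimal.

## REFERENCES

Anonymous. Tight convergence analysis of alternating gradient descent-ascent with negative momentum via parametric SDPs. Submission to ICLR 2027, 2026.

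Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145, 2014.

G. Gidel, R. Askari Hemmat, M. Pezeshki, R. Le Priol, G. Huang, S. Lacoste-Julien, and I. Mitliagkas. Negative momentum for improved game dynamics. In *AISTATS*, 2019.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

V. Krivchenko, A. Gasnikov, and D. Kovalev. Stronger constraints for smooth min-max games. arXiv:2603.17053, 2026.

S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis*, 30, 1978.

A. Rubbens, J. M. Hendrickx, and A. Taylor. A constructive approach to strengthen algebraic descriptions of function and operator classes. arXiv preprint, 2025.

E. K. Ryu, A. Taylor, C. Bergeling, and P. Giselsson. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. *SIAM Journal on Optimization*, 30, 2020.

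H. Shugart, S. Wang, and J. M. Altschuler. Negative momentum for convex-concave optimization. arXiv:2604.17145, 2026.

A. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

A. Taylor, B. Van Scoy, and L. Lessard. Lyapunov functions for first-order methods: Tight automated convergence guarantees. In *ICML*, 2018.

## A Proof of Theorem 4.1

We may take $L=(Kb)^{2/3}$. Asymptotic notation refers to $b\to0$.

### A.1 Feasibility for $K<4$

Every inequality in this subsection is obtained from squares and instances of (3) with indices in $\{k,k+1,*\}$. The *state* is $(z_k,F(z_k),d_k)$. It determines $u_{k+1}=-g_k-bu_k$ and $r_k:=F(z_k)+(1+b)d_k$. Define
$$\mathcal W^x_k=\|u_{k+1}\|^2+b\|u_k\|^2,\qquad\mathcal W^y_k=(1+b)\|v_k\|^2-2\langle r^y_k,v_k\rangle+2\|r^y_k\|^2,$$
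and $\mathcal W=\mathcal W^x+\mathcal W^y$.

**Bounding the curvature terms.** By (5), the $x$ block of $2m_k$ equals
$$\mathcal W^x_k-\mathcal W^x_{k+1}+\|a^x_{k+1}\|^2-b\|a^x_k\|^2 .$$
The $y$ block equals
$$\mathcal W^y_k-\mathcal W^y_{k+1}+2\|r^y_{k+1}\|^2-2\|r^y_k\|^2-2\langle r^y_k,a^y_k\rangle-(1+b)\|a^y_k\|^2 .$$
Using (6) and $r^y_{k+1}=ba^y_k+\delta^y_k$, we get for small $b$
$$2m_k\le\mathcal W_k-\mathcal W_{k+1}+\frac{\|\delta^x_k+e^x_k\|^2}{1-b}+4\|\delta^y_k\|^2 .$$
Put $\Lambda=L^{-1/2}$. We have
$$\|\delta^x_k+e^x_k\|^2\le(1+\Lambda)\|\delta^x_k\|^2+(1+\Lambda^{-1})L^2\|v_{k+1}\|^2,$$
and $\|\delta_k\|^2\le2Lm_k$. Hence
$$(2-o(1))m_k\le\mathcal W_k-\mathcal W_{k+1}+(1+o(1))L^2\|v_{k+1}\|^2 .$$
By (7), (8) and Young's inequality, $\alpha_k+\gamma_k\le\Lambda m_k+\frac12L^{3/2}\|v_{k+1}\|^2$. Therefore (9) shows that $\mathcal E^0=\mathcal V+\Lambda'\mathcal W$, for some $\Lambda'\sim\Lambda/2$, satisfies
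$$\mathcal E^0_k-\mathcal E^0_{k+1}\ge b\Big[\tfrac12\|d_k+d_{k+1}\|^2-(K+o(1))\|v_{k+1}\|^2\Big].\tag{12}$$

**Bounding the bracket.** Write $X\sqsubseteq Y$ if $X\le Y+\mathcal R_k-\mathcal R_{k+1}$ for a quadratic form $\mathcal R$ in the state whose coefficients stay bounded as $b\to0$.

We have $a_k=-r_k+(F(z_k)-p_k)$, and hence
$$r_{k+1}=-br_k+(1+b)(F(z_k)-p_k)+F(z_{k+1})-F(z_k).$$
Smoothness gives $\|r_{k+1}\|^2\le\frac12\|r_k\|^2+O(L^2)\|d_{k+1}\|^2$. Consequently,
$$\|r_k\|^2+\|a_k\|^2\sqsubseteq o(1)\|d_{k+1}\|^2,\qquad\|F(z_k)\|^2\sqsubseteq O(1)\|d_{k+1}\|^2 .$$

Next,
$$0\le2D(z_{k+1},z_*)+2D(z_*,z_k')=2\gamma_k+2\langle g_{k+1},x_{k+1}\rangle-2\langle h_k,y_{k+1}\rangle .$$
Up to increments of bounded forms, $2\langle g_{k+1},x_{k+1}\rangle$ equals $(1-b)\|u_{k+1}\|^2$, and $2\langle h_k,y_{k+1}\rangle$ equals $(1-b)\|v_{k+1}\|^2+b\|v_k+v_{k+1}\|^2$. Also, (7) gives $2\gamma_k\le L\|v_{k+1}\|^2$. Thus
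$$\|v_{k+1}\|^2\sqsubseteq(\tfrac12+o(1))\|d_{k+1}\|^2 .$$

Fix $0<\epsilon<2-K/2$. Since
$$\tfrac12\|d_k+d_{k+1}\|^2\ge(2-\epsilon)\|d_{k+1}\|^2-\|a_k\|^2/\epsilon,$$
the bracket $Y$ in (12) satisfies $c\|F(z_k)\|^2\sqsubseteq Y$ for some $c>0$. So $\mathcal E=\mathcal E^0+b\mathcal R$ has the required decrease, with $\mathcal R$ bounded.

**Positive semidefiniteness.** As quadratic forms,
$$\mathcal V_k\ge\tfrac12\|z_k\|^2-\|g_k\|^2,\qquad\mathcal W_k\ge c'\big(\|F(z_k)\|^2+b\|d_k\|^2\big)$$
for an absolute $c'>0$. Since $\Lambda'\to\infty$, the form $\mathcal E$ is positive semidefinite for small $b$. □

### A.2 Infeasibility for $K>4$

We construct data on the grid $\{0,1,*\}^2$, with $\mathcal H=\mathcal K=\mathbb C$, in which one step merely rotates each player's state.

Fix $K'\in(4,K)$, and put $\sigma=(K'b)^{2/3}$ and $\varphi=b^2$. Let $\theta$ be the small angle with $2\sin(\theta/2)=\sigma$. Take $x_k=\sigma^{-1}e^{ik\theta}$, so that $|u_k|=1$. Take $y_k=Re^{ik\varphi}$, with $R>0$ chosen so that
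$$|v_k|^2=\nu^2:=\frac{1+b+2b\cos\theta}{1-b}=1+4b+o(b).$$
Set $g_j=-(u_{j+1}+bu_j)$, $h=v_1+bv_0$, and $t=\operatorname{Im}y_1=1+O(b)$. We prescribe a convex function on each row and a concave function on each column.

**Rows $y_0,y_1$ and column $x_*$.** Put $f(x,y_j)=\langle g_j,x\rangle$ and $f(0,y)=0$. Writing $f_{ij}=f(x_i,y_j)$, we obtain
$$f_{00}=f_{11}=\tfrac{1-b}2,\qquad f_{10}=f_{00}-1-b\cos\theta,\qquad f_{01}=f_{00}+b+\cos\theta .$$

**Column $x_1$.** Put $f(x_1,y)=\langle h,y\rangle-\chi(\operatorname{Im}y)$. Here $\chi(s)=\sigma s^2/2$ for $|s|\le\delta/\sigma$, and $\chi(s)=\delta|s|-\kappa$ otherwise, with $\kappa=\delta^2/(2\sigma)$. The value at $y_0$ is $-\frac{1-b}2\nu^2=f_{10}$. The value at $y_1$ is $f_{11}$ provided that
$$\chi(t)=\nu^2(1+b\cos\varphi)-1-b\cos\theta=4b+o(b).$$
Since $b=o(\sigma)$, this has a solution $\delta\sim4b$ with $t>\delta/\sigma$. Then $\kappa\sim8\sigma^2/K'^2$. The gradient at $y_0$ is $h$, and the gradient at $y_1$ is $h_{11}=h-i\delta$.

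**Column $x_0$.** Let $h_{00}=e^{-i\varphi}h_{11}$, and put
$$f(x_0,y)=\kappa+\langle h_{00},y\rangle-A(\operatorname{Im}y/t)^2 .$$
The value at $y_0$ is $\kappa+\langle h_{11},y_1\rangle=f_{11}=f_{00}$. We choose $A$ so that the value at $y_1$ is $f_{01}$. As $\langle h_{11},v_1\rangle=1+b\cos\theta-\kappa$, this gives
$$A=(1-b)(1-\cos\theta)-\kappa+O(\varphi)=\Big(\frac12-\frac8{K'^2}+o(1)\Big)\sigma^2>0 .$$

**Row $y_*$.** Put $f(x,0)=\kappa\langle ix_1,x\rangle^2/\langle ix_1,x_0\rangle^2$. This agrees with all three columns.

All six functions are $\sigma$-smooth, so the first two lines of (3) hold. Up to errors $o(\sigma)$, the $x$-gradient is $g_j$ on row $y_j$ and zero on row $y_*$. Up to the same errors, the $y$-gradient is $h$ on columns $x_0,x_1$ and zero on column $x_*$. Moreover,
$$|g_1-g_0|\le(1+b)\sigma|y_1-y_0|,\qquad|g_j|\le\sigma|y_j|,\qquad|h|\le(1+o(1))\sigma|x_i| .$$
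Distinct grid points are at distance at least one. So the last line of (3) holds with constant $(1+o(1))\sigma\le L$.

The data satisfy (2). We also have $f_{11}=f_{00}$ and
$$(x_1,g_1,u_1)=e^{i\theta}(x_0,g_0,u_0),\qquad(y_1,h_{11},v_1)=e^{i\varphi}(y_0,h_{00},v_0).$$
Every potential of memory one therefore has $\mathcal E_1=\mathcal E_0$. Since $g_0\ne0$, this contradicts (4). □

## B Proof of Theorem 4.3

Assume the hypothesis with constant $K\in\{4,16\}$, and put $\varsigma=1-4L$. We claim that
$$\frac{\langle\delta_k,e_k\rangle}{1-b}\le\varsigma(\alpha_k'+\gamma_k')+L(m_k+m_k')+\varsigma\Theta\|d'_{k+1}\|^2,\qquad\Theta=\frac{2L^3}{K(1-b)^2\varsigma^2}.\tag{13}$$
For $K=4$, this follows from Young's inequality, (7), and $\|e_k\|\le L\|d'_{k+1}\|$.

For $K=16$, use the weights $(1-\tau,\tau)$ with $\tau=L/(2(1-b)\varsigma)$. Apply (11) to $(Q,P_1,P_2)=(z_k,z_k',z_{k+1})$, and its mirror image to $(z_k',z_{k+1},z'_{k+1})$. Adding gives
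$$\alpha_k'+\gamma_k'+\tau(m_k+m_k')\ge\frac{\|\delta_k+\tau e_k\|^2}{2L}-\frac{L\tau^2}2\|d'_{k+1}\|^2 .$$
Use $\|\delta_k+\tau e_k\|^2\ge4\tau\langle\delta_k,e_k\rangle$ and multiply by $\varsigma$ to obtain (13). This is the only use of a three-point inequality in the proof.

**Decrease.** By (5), $(1-b)a_{k+1}=-\delta_k-e_k-b(a_k+a_{k+1})$. Substituting into (10) and completing a square gives
$$m_k+m_k'\le\mathcal U_k-\mathcal U_{k+1}+\frac{\langle\delta_k,e_k\rangle}{1-b}+\tfrac32\|\delta_k\|^2 .$$
The last term is at most $3Lm_k$. So (13) and (8) yield
$$\alpha_k+\gamma_k\le\varsigma^{-1}(\mathcal U_k-\mathcal U_{k+1})+\alpha_k'-\alpha'_{k+1}+\Theta\|d'_{k+1}\|^2 .\tag{14}$$
By (6) and smoothness,
$$\|a_k\|^2\le\frac{\|a_k\|^2-\|a_{k+1}\|^2}{1-b}+4L^2\big(\|d_{k+1}\|^2+\|d'_{k+1}\|^2\big).\tag{15}$$
Define
$$\mathcal E_k=\mathcal V_k+\frac{\mathcal U_k}\varsigma+\alpha_k'+\frac{b\|a_k\|^2}{2(1-b)}-b\|d_k\|^2-(\Theta+2bL^2)\|u_{k+1}\|^2 .$$
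Combining (9), (14), (15) and the parallelogram law gives
$$\mathcal E_k-\mathcal E_{k+1}\ge(2b-4bL^2-\Theta)\|d_{k+1}\|^2 .$$
The hypothesis implies $\Theta\le2(1-\epsilon)b(1-L)^2$. Since $1-2L^2\ge(1-L)^2\ge\frac34$, the coefficient is at least $\frac32\epsilon b$.

**Nonnegativity.** Since $g_k=-(1+b)u_{k+1}+ba^x_k$,
$$\mathcal V_k\ge-\frac{\|g_k\|^2}{4(1-b)}\ge-\frac{(1+b)^2\|d_{k+1}\|^2+b^2\|a_k\|^2}{2(1-b)} .$$
Also, $\mathcal U_k\ge0$ and
$$\mathcal U_k+\tfrac b2\|a_k\|^2-b\|d_k\|^2=\|d_{k+1}\|^2-\pi_k .$$
Using $\Theta+2bL^2\le2b$, $b\le\frac1{10}$ and $L\le\frac18$, we conclude that
$$\mathcal E_k\ge\Big(1-L-\frac{(1+b)^2}{2(1-b)}-2b\Big)\|d_{k+1}\|^2\ge0 .$$

**The rate.** We have $\|\nabla f(z_k)\|\le(1+L)\|d_{k+1}\|+b\|d_k\|$, so
$$\|\nabla f(z_k)\|^2\le\tfrac32\|d_{k+1}\|^2+\tfrac12\|d_k\|^2 .$$
Hence $\mathcal E_k+\frac38\epsilon b\|d_k\|^2$ satisfies (4) with $c=\frac34\epsilon b$. For $K=4$, it is a certificate of memory two.

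Summing (4) proves square summability. If $d_0=0$, then $\|d_1\|\le L\|z_0\|/(1-L)$, and
$$\mathcal E_0\le(1+b+L)\|z_0\|^2+3\|d_1\|^2\le\tfrac32\|z_0\|^2 .$$
Undoing the normalization $\eta=1$ gives the stated bound. □

## C Proof of Theorem 4.2

### C.1 Interpolating a pair

Take data $(f,g,h)$ at $P$ and $(f',g',h')$ at $P'=P+(\xi,\zeta)$, where $g,h$ are the partial gradients. Suppose that $D_1=D(P,P')$ and $D_2=D(P',P)$ are nonnegative, and put $S=D_1+D_2$. Choose a vector $q$ with $\langle q,\xi\rangle=S$, taking $q=g'-g$ if $\zeta=0$.

If $\xi\ne0$, there is a linear map $B$ such that
$$B\zeta=g'-g-q,\qquad B^*\xi=h'-h,\qquad\|B\|=\max\Big\{\frac{\|B\zeta\|}{\|\zeta\|},\frac{\|B^*\xi\|}{\|\xi\|}\Big\}.\tag{16}$$
For $\zeta=0$, omit the first ratio and take $B=\xi(h'-h)^*/\|\xi\|^2$. For $\zeta\ne0$, both prescriptions give the same value of $\langle\xi,B\zeta\rangle$. Parrott's theorem (1978) then applies: a matrix with one prescribed row and one prescribed column has a completion whose norm is the larger of their norms.

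If $D_1,D_2>0$, put $\lambda=\|q\|^2/(2\min\{D_1,D_2\})$. There is a convex $\lambda$-smooth $\chi:\mathbb R\to\mathbb R$ with
$$\chi(0)=\chi'(0)=0,\qquad\chi(S/\|q\|)=D_1,\qquad\chi'(S/\|q\|)=\|q\| .$$
Indeed, the criterion of Taylor et al. (2017) is that both Bregman divergences, here $D_1$ and $D_2$, be at least $\|q\|^2/(2\lambda)$. Then
$$\tilde f(P+(X,Y))=f+\langle g,X\rangle+\langle h,Y\rangle+\langle X,BY\rangle+\chi(\langle q,X\rangle/\|q\|)\tag{17}$$
is convex-concave and matches the data at both points. If $q=0$, the same holds without the last term.

### C.2 A thin helix

We may take $L=(Kb)^{1/3}$. Fix $K'\in(4,K)$. Choose $\epsilon\in(0,\frac18)$, an integer $J>\epsilon^{-2}$, and $\kappa>0$ such that
$$2\epsilon^2+\frac4{K'}<(1-4\epsilon)^2,\qquad1+\kappa+\frac{8\kappa}{\sqrt\epsilon}+\frac{256\kappa^2}{\epsilon^3}<\Big(\frac K{K'}\Big)^{1/3}.\tag{18}$$
Let $\nu_j=\frac2J(1-\frac j{J+1})$ for $1\le j\le J$. These weights sum to one. For a large integer $\omega$, define
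$$w(t)=\Big(\big(\sqrt{\nu_j}\,e^{ijt}/j\big)_{j\le J},\ \omega^{-3/2}e^{i\omega t}\Big)\in\mathbb C^{J+1}.$$
Put $\Omega=\|w''\|\ge\sqrt\omega$ and $n(t)=-w''(t)/\Omega$. Then $\langle n(s),w(t)\rangle=V(t-s)/\Omega$, where
$$V(r)=\sum_j\nu_j\cos jr+\omega^{-1}\cos\omega r .$$
Nonnegativity of the Fejér kernel gives $-\frac1J-\frac1\omega\le V\le1+\frac1\omega$. We also have $V''(0)=-\Omega^2$ and $V(0)-V(r)\ge\nu_1(1-\cos r)$.

Set $w(*)=w'(*)=n(*)=0$. For large $\omega$ and all $s,t\in\mathbb R\cup\{*\}$,
$$\begin{aligned}\|w'(s)-w'(t)\|&\le(1+\kappa)\Omega\|w(s)-w(t)\|,\\ |\langle n(s),w(s)-w(t)\rangle|&\le\kappa\|w(s)-w(t)\| .\end{aligned}\tag{19}$$
To see this, let $r\le\pi$ be the distance from $s$ to $t$ modulo $2\pi$. The first $J$ coordinates form an embedded closed curve of unit speed. So $\|w(s)-w(t)\|\ge c_Jr$ always, and $\|w(s)-w(t)\|\ge r/(1+\kappa)$ for small $r$, uniformly in $\omega$. The left sides of (19) are at most $\min\{\Omega r,3\}$ and $(J+1)r/\Omega$, and $\Omega\to\infty$. The cases involving $*$ follow from $\|w\|\ge\sqrt{\nu_1}$.

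By (18), we can fix such an $\omega$ that also satisfies
$$\epsilon^2<2\epsilon^2+4V/K'<(1-4\epsilon)^2 .\tag{20}$$
From now on only $b\to0$.

Let $N=\lceil2\pi\Omega/(K'b)^{1/3}\rceil$, and put
$$\Delta=2\pi/N,\qquad\ell=\Omega\Delta\sim(K'b)^{1/3},\qquad\rho=\Omega\Delta^2,\qquad E=\ell\rho^2/2 .$$
The iterates will be $x_k=w(k\Delta)$ and $y_k=w((k+\frac12)\Delta)$. For (2) to hold, a player at $w(t-\frac\Delta2)$ facing an opponent at $w(t)$ must have loss gradient
$$p(t)=-\big[w(t+\tfrac\Delta2)-w(t-\tfrac\Delta2)\big]-b\big[w(t-\tfrac\Delta2)-w(t-\tfrac{3\Delta}2)\big].$$
Set $p(*)=0$. Each coordinate of $p$ is the corresponding coordinate of $w'$ times a constant of modulus at most $(1+b)\Delta$. Hence
$$\|p(s)-p(t)\|\le(1+b)(1+\kappa)\ell\|w(s)-w(t)\| .\tag{21}$$

Let $\Gamma(r)=-\langle p(0),w(r)+w(-r)\rangle$. With $R(r)=\langle w(0),w(r)\rangle$, so that $R''=-V$, we have
$$\begin{aligned}\Gamma(r)&=b\big[R(r+\tfrac\Delta2)+R(r-\tfrac\Delta2)-R(r+\tfrac{3\Delta}2)-R(r-\tfrac{3\Delta}2)\big]\\&=2b\Delta^2(V(r)+o(1))\end{aligned}$$
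uniformly in $r$. Thus $\Gamma/E\to4V/K'$. By (20), the even function
$$H(r)=\sqrt{2\epsilon^2+\Gamma(r)/E}$$
takes values in $[\epsilon,1-4\epsilon]$ for small $b$. It converges uniformly to a continuous function.

### C.3 The rows and columns

Fix an opponent's sample time $t$. The responding player's points are $w_i=w(t+r_i)$, where $r_i=(i+\frac12)\Delta$ and $0\le i<N$. Define
$$\tau_i=H(r_i)\cos\frac{\pi i}{2(N-1)},\qquad n_i=n(t+r_i+\vartheta_i\Delta),\qquad o_i=\rho\tau_in_i,\qquad k_i=w_i-o_i .$$
Here $\vartheta_0=\frac12-2\epsilon$, and $\vartheta_i=0$ otherwise. Add the index $*$, with $w_*=o_*=k_*=0$.

For an opponent at $*$, use the responding player's $N$ sample points, with all $\tau_i=\epsilon$ and all $\vartheta_i=0$.

**Lemma C.1.** *For small $b$, we have $\langle n_i,k_i-k_j\rangle\ge\epsilon\rho$ whenever $i\ne*$ and $j\ne i$.*

*Proof.* For $j=*$, the left side tends to $V(0)/\Omega>0$, while $\rho\to0$. Otherwise write $j\equiv i+l\pmod N$ with $0<|l|\le N/2$. Then
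$$\frac{\langle n_i,k_i-k_j\rangle}\rho=\frac{V(\vartheta_i\Delta)-V((l-\vartheta_i)\Delta)}{\Omega^2\Delta^2}-\tau_i+\tau_j\langle n_i,n_j\rangle .$$
The first term is at least $3$ once $|l|$ exceeds a constant independent of $b$, which settles those cases. For bounded $l$, the expression equals
$$\tfrac12l^2-l\vartheta_i-\tau_i+\tau_j+o(1)$$
uniformly in $i$. This settles the opponent $*$. For any other opponent there are three cases.

- If $0\le i+l<N$, then $\tau_i-\tau_j=o(1)$ and $\frac12l^2-l\vartheta_i\ge2\epsilon$.
- If $i+l\ge N$, then $\tau_i=o(1)$ and $\vartheta_i=0$.
- If $i+l<0$, then either $i=0$ or $l\le-2$. So $\frac12l^2-l\vartheta_i\ge1-2\epsilon$, while $\tau_i\le1-4\epsilon$.

In each case the expression is at least $2\epsilon-o(1)$. □

For each opponent $t$, including $*$, let
$$\psi_t=\tfrac\ell2\operatorname{dist}^2\big(\cdot,\operatorname{conv}\{k_*,k_0,\dots,k_{N-1}\}\big).$$
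By Lemma C.1, the projection of $w_i$ onto this hull is $k_i$. So $\psi_t(w_i)=E\tau_i^2$ and $\nabla\psi_t(w_i)=\ell o_i$, and both vanish at the origin. The Bregman divergence of $\psi_t$ based at $w_i$ and evaluated at $w_j$ is
$$D_{ij}=\tfrac\ell2\|o_i-o_j\|^2+\ell\langle o_i,k_i-k_j\rangle\ge\tfrac\ell2\|o_i-o_j\|^2+\epsilon\ell\|o_i\|^2\qquad(i\ne j).$$
Put $\Psi=\max\{\psi_t(w_i),\psi_t(w_j)\}\le E$. Then
$$D_{ij}\ge\epsilon\Psi,\qquad D_{ij}+D_{ji}\le4\kappa\sqrt{2\ell\Psi}\,\|w_i-w_j\| .\tag{22}$$
The second bound uses $D_{ij}+D_{ji}=\ell\langle o_i-o_j,w_i-w_j\rangle$ and (19). The shift $\vartheta_0$ changes $n_0$ by only $o(1)$.

Define the losses
$$\phi_t=\langle p(t),\cdot\rangle+\psi_t-\epsilon^2E\quad(t\ne*),\qquad\phi_*=\psi_* .$$
At the grid point $(x,y)=(w(s),w(t))$, prescribe
$$f=\phi_t(x)=-\phi_s(y),\qquad\nabla_xf=\nabla\phi_t(x),\qquad\nabla_yf=-\nabla\phi_s(y).$$
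The two values agree. For $s,t\ne*$, the identity $\tau_i^2+\tau_{N-1-i}^2=H(r_i)^2$ gives
$$\phi_t(x)+\phi_s(y)=-\Gamma(s-t)+EH(s-t)^2-2\epsilon^2E=0 .$$
The cases involving $*$ are immediate. The same identity shows that
$$\psi_t(x)+\psi_s(y)\ge\epsilon^2E\qquad\text{unless }s=t=* .\tag{23}$$
Since $\tau_{N-1}=0$, we have $\nabla\phi_t(w(t-\frac\Delta2))=p(t)\ne0$. The data therefore satisfy (2), are periodic, have nonzero gradients at the iterates, and vanish at $z_*$.

### C.4 Every pair is admissible

Take distinct grid points $P=(x,y)$ and $P'=P+(\xi,\zeta)$. Exchanging the players if necessary, assume that $\|\xi\|\ge\|\zeta\|$. We bound the smoothness of (17).

**Case $\zeta\ne0$.** The quantity $D_1$ is the sum of a row divergence and a column divergence meeting at the corner $(x+\xi,y)$. By (22) and (23), $D_1\ge\epsilon^3E$. If that corner is $z_*$, the same bound follows from $\psi_*(x)=\epsilon^2E$. Likewise, $D_2\ge\epsilon^3E$.

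Applying (22) to the four sides of the rectangle gives $S\le16\kappa\ell\rho\|\xi\|$. With $q=S\xi/\|\xi\|^2$, we obtain
$$\lambda\le256\kappa^2\ell/\epsilon^3 .$$
The vector $q$ and all gradients of the functions $\psi_t$ on the grid are $O(\ell\Delta^2)$. Nonzero grid differences are at least a constant times $\Delta$. Hence (16) and (21) give
$$\|B\|\le(1+\kappa+o(1))\ell .$$
By (18), the smoothness constant $\|B\|+\lambda$ is at most $L$.

**Case $\zeta=0$.** The same bound on $\|B\|$ holds, which suffices if $q=g'-g$ is zero. Otherwise, the formula for $D_{ij}$ gives $\lambda\le\ell$.

Let $\hat q=q/\|q\|$ and $\hat\xi=\xi/\|\xi\|$. By (22),
$$\lambda\langle\hat q,\hat\xi\rangle^2=\frac{S^2}{2\min\{D_1,D_2\}\|\xi\|^2}\le\frac{16\kappa^2\ell}\epsilon .$$
Consequently, $\lambda|\langle\hat q,\hat\xi\rangle|\le4\kappa\ell/\sqrt\epsilon$.

Every gradient difference of $\tilde f$ is obtained by applying a matrix
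$$\begin{pmatrix}\lambda'\hat q\hat q^*&B\\B^*&0\end{pmatrix},\qquad0\le\lambda'\le\lambda,$$
to the difference of the arguments. Replace $\hat q$ by its component orthogonal to $\xi$. This changes the matrix by at most $8\kappa\ell/\sqrt\epsilon$ in norm. Since the range of $B$ lies in $\mathbb R\xi$, the new matrix is an orthogonal direct sum of norm at most $\max\{\ell,\|B\|\}$. By (18), $\tilde f$ is again $L$-smooth. □

## D Proof of Theorem 4.5

Constants in this section may depend on $b$ and $L$.

### D.1 Trajectories

We may take $L=b\le\frac12$. Feasibility of the one-step SDP on the triangle (Anonymous, 2026) gives $\sum_k\|\nabla f(z_k)\|^2=O(1)$. Applying (5) first to $u$ and then to $v$ gives $\sum_k\|d_k\|^2=O(1)$. So there is an $n\in[T/2,T-20]$ with
$$W:=\sum_{k=n}^{n+9}\|d_k\|^2=O(1/T).$$

Apply (11) with equal weights at two points $P_\pm$ and their midpoint $Q$. Since
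$$\sum_\pm D(P_\pm,Q)\le\tfrac12\langle F(P_+)-F(P_-),P_+-P_-\rangle,$$
we obtain
$$\|\nabla_xf(P_+)+\nabla_xf(P_-)-2\nabla_xf(Q)\|^2\le2b\langle F(P_+)-F(P_-),P_+-P_-\rangle .$$
Take $P_-=z_k$ and $P_+=z_{k+2}$, and compare $Q$ with $z_{k+1}$ by smoothness. Young's inequality gives
$$\|g_{k+2}-2g_{k+1}+g_k\|^2\le\tfrac32b^2\|a_{k+1}\|^2+6b\langle F(z_{k+2})-F(z_k),z_{k+2}-z_k\rangle .\tag{24}$$
The analogous inequality holds for $h_k$ along $z_k'$.

Set $d_k=\delta_k=0$ for $k<n$, and recompute $a,p,e$ from their linear relations. This produces sequences in $\ell^2(\mathbb Z)$. Each inequality that we now sum compares quadratic forms in a few consecutive terms of $(d,\delta)$. Truncation therefore causes a total error $O(W)$.

Let $\mathsf S$ be the forward shift. Put $A=\mathsf Sa$ and $\mathsf C=(2+\mathsf S+\mathsf S^{-1})/4$, so that $0\preceq\mathsf C\preceq1$. By (7), (8) and (10),
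$$\|\delta\|^2\le-b\langle\delta,A\rangle-2b^2\langle\mathsf CA,A\rangle+O(W).\tag{25}$$
The two monotonicity terms in (24) and its analogue equal $m_k+m_k'$ evaluated on $((1+\mathsf S)d,(1+\mathsf S)\delta)$. By (10), they sum to
$$-4\langle\delta,\mathsf CA\rangle-8b\langle\mathsf C^2A,A\rangle .$$
By (5), the two left sides sum to
$$4\langle(1-\mathsf C)((1-b)^2+4b\mathsf C)A,A\rangle\ge4b^2\langle(1-\mathsf C)(1+8\mathsf C)A,A\rangle .$$
Add $\frac{15}4$ times (25) to the summed inequalities and complete the square. The result is
$$\tfrac{15}4\big\|\delta+b(\tfrac12+\tfrac{16}5\mathsf C)A\big\|^2+b^2\big\langle(\tfrac1{16}+\tfrac{47}2\mathsf C-\tfrac{112}5\mathsf C^2)A,A\big\rangle\le O(W).$$
The polynomial is at least $\frac1{16}$ on $[0,1]$. Thus $\|A\|^2+\|\delta\|^2=O(W)$. Since
$$F(z_{k+1})-F(z_k)=(\delta^x_k+e^x_k,\ e^y_{k-1}+\delta^y_k),$$
equation (5) gives $\mathrm{Var}_T=O(1/T)$.

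### D.2 Pseudo-trajectories

Let $\sigma=T^{-1/2}$. The equation $2\sinh(s/2)(1+be^{-s})=i\sigma$ has a solution
$$s=\frac{i\sigma}{1+b}-\frac{b\sigma^2}{(1+b)^3}+O(\sigma^3).$$
Put $r=|e^s|$ and $\sigma'=(1+r)(1-b/r)/\sqrt r$, so that $\sigma'\to2(1-b)$. On $\mathbb C\times\mathbb R$, let $B_0=\operatorname{diag}(\sigma,\sigma')$. For a small constant $\epsilon>0$, the sequences
$$x_k=\big(e^{ks},\ \epsilon\sigma(-r)^k\big),\qquad y_k=\big(-ie^{(k+1/2)s},\ \epsilon\sigma\sqrt r(-r)^k\big)$$
solve (2) for $f(x,y)=\langle x,B_0y\rangle$. This function is not $L$-smooth, but we show that its grid data form a pseudo-trajectory.

There is $c_0>0$ with $|e^{js}-1|\ge c_0\sigma$ for all $j\ge1$. For $j\le1/\sigma$, this follows because $|js|\le2$. For larger $j$, it follows from $|e^{js}-1|\ge1-r^j$.

Hence every difference $\xi$ of two of the points $x_k$ or $0$ satisfies
$$\|B_0\xi\|\le(\sigma+O(\epsilon))\|\xi\|\le L\|\xi\|$$
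for small $\epsilon$ and large $T$. The same holds for the points $y_k$. Since $f$ is bilinear, $D$ vanishes identically. So (16) and (17) with $q=0$ interpolate any two grid points by an admissible function, after exchanging the players if necessary.

Finally, the real coordinates alone give $\|\nabla f(z_{k+1})-\nabla f(z_k)\|^2\ge c_1\sigma^2r^{2k}$ for some $c_1>0$. Summing over $T\le k<2T$ bounds $\mathrm{Var}_T$ below by a positive constant. Scaling all iterates by a constant ensures $\|z_{-1}\|,\|z_0\|\le1$. □
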